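# Newton Penalty Methods for an Almost Sure Log-Concave Constraint

Claude

*Autonomous unpublished manuscript*

### Dimension-Free Rates, with Applications to Chance Constraints and Classification

**Abstract.** We minimize a closed convex function with a unique minimizer subject to one random affine inequality with log-concave coefficients. We show that the Hessian of the square-hinge penalty is stable in its own norm, with an absolute constant. If the problem is feasible, a single-loop proximal Newton method therefore reduces the penalty at an absolute linear rate, without exceeding the optimal value. It needs only quadratic models of constant relative accuracy.

If no point makes the constraint an almost sure equality, a shifted variant solves the chance-constrained problem up to a factor of four. Provided some point has violation probability at most $\epsilon/4$, it finds a point with violation probability at most $\epsilon$ that is at least as cheap as all such points. This takes $\mathcal O(\log(1/\epsilon))$ steps and, with confidence $1-\delta$, $\mathcal O((d+\log^2(1/\delta))/\epsilon)$ samples, with absolute constants. The step count is optimal among deterministic methods using such models. The sample size is optimal for fixed $\delta$, $d\ge3$ and small $\epsilon$.

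## 1 Introduction

An almost surely constrained convex problem with one random inequality has the form

$$\min_{x\in\mathbb R^d} f(x)\qquad\text{s.t.}\quad \ell_x:=\langle a,x\rangle+b\le 0\quad\text{almost surely (a.s.)},\tag{P}$$

where $\xi=(a,b)$ is a random vector in $\mathbb R^{d+1}$. We allow $f$ to take the value $+\infty$, so deterministic convex constraints can be placed in the objective. We measure infeasibility by the *violation probability* and the *square-hinge penalty*,

$$V(x):=\mathbb P(\ell_x>0),\qquad \pi(x):=\tfrac12\,\mathbb E\,(\ell_x)_+^2 .$$

A penalty method minimizes $f+\gamma_k\pi$ for parameters $\gamma_k\to\infty$. Lavasani [Lav26] follows the minimizers with a single loop of stochastic gradient steps. The steps have to become short, because the smoothness constant grows with $\gamma_k$. To relate the minimizers to the solution of (P), he assumes that the randomness has a density bounded from below, and aims at the Hoffman-type bound $\operatorname{dist}(x,\mathcal X)^2\le c\,\pi(x)$, where $\mathcal X$ is the feasible set [Lav26, Lemma 3.10]. A density does not give this bound.

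**Example 1.1** (Failure of the error bound)**.** Let $f(x)=\frac12(x-1)^2$ and $\ell_x=x-U$, with $U$ uniform on $[0,1]$. For $x\in[0,1]$ we have $\operatorname{dist}(x,\mathcal X)=x$ and $\pi(x)=x^3/6$. The penalized minimizers are positive and tend to zero, so the bound fails along them.

This raises the following question.

*If a regular density does not provide an error bound, what does it do for the penalty method? Can it remove the ill-conditioning caused by $\gamma_k\to\infty$?*

We show that it can. Suppose $\xi$ is log-concave, and let $H(x):=\mathbb E(aa^\top 1_{\ell_x>0})$ be the Hessian of $\pi$ at an infeasible point $x$. There is an absolute constant $M$ such that, for $0<r\le1/M$,

$$(y-x)^\top H(x)(y-x)\le 2r^2\pi(x)\quad\Longrightarrow\quad(1-Mr)H(x)\preceq H(y)\preceq(1+Mr)H(x).\tag{1.1}$$

This is a form of self-concordance, and it holds however small $V(x)$ is. It lets one Newton step reduce the penalty by a fixed factor.

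**Example 1.2** (Maximal margin classification)**.** Let $a^+$ and $a^-$ be independent feature vectors from two classes with log-concave densities. A vector $x$ separates the classes with unit functional margin, for some intercept, exactly when $\langle a^--a^+,x\rangle+2\le0$ a.s. The difference $a^--a^+$ is log-concave. Our results thus cover the hard-margin support vector machine, $f(x)=\frac12\|x\|^2$, and its sparse version with an added $\ell_1$ term.

**Related literature.** First-order methods for (P) have been analyzed under the existence of a multiplier [Fer+19], for finitely many constraints [NT20], or under an error bound in expectation [NS22; CN26]. Their steps are cheaper than ours and they do not need log-concavity, but their rates depend on the conditioning of the problem.

The scenario approach [CG08] reaches $V(x)\le\epsilon$, at a cost no larger than the optimal value of (P), from $\mathcal O(d/\epsilon)$ samples under any distribution. It leaves a program with that many constraints to be solved. For linear programs, the best general iteration bound that we know for interior point methods is of order $\sqrt d$, up to logarithmic factors [LS14]. Our sample size has the same order as the scenario approach. The gain is a number of steps that depends on neither $d$ nor $f$.

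Newton steps for the square hinge are classical [Man02; HK06], as are analyses through self-concordance or Hessian stability [NN94; OB21; KSJ18]. Two results are closest to (1.1):

- Bubeck and Eldan [BE19] derive self-concordance of the log-Laplace transform from log-concavity. Their barrier has parameter of order $d$.
- For an isotropic log-concave law, two halfspaces through the origin disagree with probability comparable to their angle [BL13]. Theorem 3.1 is an affine-invariant analogue of the upper bound that stays valid, in relative terms, far out in the tail.

The shifted constraint in Algorithm 2 is a known convex approximation of a chance constraint [NS06; Kro07]. Passing through events of decreasing probability is familiar from rare-event simulation [Rub97]. We know of no earlier dimension-free step count for the expected square hinge.

**Outline.** Section 2 collects tools. Section 3 proves (1.1) and analyzes two algorithms. Section 4 gives lower bounds.

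**Contributions.** For one random constraint and a closed convex $f$ with a unique minimizer, we prove the following.

1. The estimate (1.1) holds for log-concave laws. For bounded reweightings of them, $M$ depends only on the reweighting bound (Theorem 3.1).
2. If (P) is feasible, one proximal Newton step per penalty parameter makes $\pi(x_k)$ decay linearly, at a rate depending only on $M$. No error bound, Slater point or multiplier for (P) is needed (Theorem 3.2).
3. For a nondegenerate log-concave constraint, $\mathcal O(\log(1/\epsilon))$ steps and $\mathcal O(d/\epsilon)$ samples solve the chance-constrained problem up to a factor of four in the violation probability, at fixed confidence (Theorem 3.4).
4. Both orders are optimal, in the senses made precise in Theorems 4.1 and 4.2.

The absolute constants are large, and we have not tried to optimize them.

## 2 Preliminaries

### 2.1 Probability Theory

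A probability measure is **log-concave** if it has a log-concave density on the affine hull of its support. Point masses are included. The class is closed under affine maps, products, and conditioning on convex sets of positive probability. Tail functions of real log-concave variables are log-concave [Pré73; Bor75]. A random vector is **isotropic** if it has mean zero and identity covariance.

**Definition 2.1.** Let $\kappa\ge1$. A law is **$\kappa$-log-concave** if it has a density $\varphi$ with respect to a log-concave law, with $0<\inf\varphi$ and $\sup\varphi\le\kappa\inf\varphi$.

This includes affine images of random vectors whose density on a convex body is bounded above and away from zero.

**Proposition 2.2.** *There are absolute constants $0<c_1\le1\le C_1$ such that every isotropic log-concave density $g$ on $\mathbb R^j$, $1\le j\le3$, satisfies*

$$g(y)\ge c_1\ \text{ for }\|y\|\le\tfrac19,\qquad g(y)\le C_1e^{-c_1\|y\|}\ \text{ for all }y.$$

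*Proof.* By [LV07, Theorem 5.14], $g\ge c$ on the ball of radius $1/9$ and $g\le C$ everywhere, for absolute constants $c,C>0$. The convex set $\{g\ge c/e\}$ contains this ball and has volume at most $e/c$. It therefore lies in an open centered ball of some absolute radius $R$. Log-concavity along rays gives $g(y)\le g(0)e^{-\|y\|/R}$ for $\|y\|\ge R$. □

**Proposition 2.3** ([Pao06], [Ada+11, Theorem 1 and Example 2])**.** *Let $Y,Y_1,\dots,Y_N$ be i.i.d. isotropic log-concave vectors in $\mathbb R^D$, with $N\ge D$. For absolute constants $c,C>0$,*

$$\mathbb P\big(\|Y\|\ge C\sqrt D\big)\le e^{-c\sqrt D},\qquad \mathbb P\Big(\Big\|\frac1N\sum_{i=1}^NY_iY_i^\top-I\Big\|>C\sqrt{D/N}\Big)\le2e^{-c\sqrt D}.$$

### 2.2 Norms and Models

Let $\mathcal A$ be the space of affine functions of $\xi$, where functions that agree a.s. are identified. It contains the constants and every $\ell_x$. For $u,v,w\in\mathcal A$, set

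$$\langle v,w\rangle_u:=\mathbb E(vw\,1_{u>0}),\qquad\|w\|_u^2:=\langle w,w\rangle_u,\qquad\Phi(u):=\mathbb E\,u_+^2=\|u\|_u^2 .$$

The function $\Phi$ is convex, and $\pi(x)=\frac12\Phi(\ell_x)$. If $\xi$ is $\kappa$-log-concave, a nonzero element of $\mathcal A$ vanishes with probability zero. Hence $\|\cdot\|_u$ is a norm whenever $\Phi(u)>0$.

**Definition 2.4.** Let $q$ be a symmetric bilinear form on $\mathcal A$, and write $q(w):=q(w,w)$. For $\sigma\in(0,1)$, we call $q$ a **$\sigma$-accurate model at $u$** if

$$|q(w)-\|w\|_u^2|\le\sigma\|w\|_u^2\qquad\text{for all }w\in\mathcal A.$$

In that case $|q(v,w)-\langle v,w\rangle_u|\le\sigma\|v\|_u\|w\|_u$ for all $v,w$. Given i.i.d. samples $\xi^1,\dots,\xi^n$, the **empirical model** at $u$ with batch size $n$ is

$$q(w)=\frac1n\sum_{j=1}^nw(\xi^j)^2\,1_{u(\xi^j)>0}.$$

It can be accumulated in one pass, storing $\mathcal O(d^2)$ numbers.

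## 3 Penalty Methods for Log-Concave Constraints

**Standing assumption 1.** Throughout this section:

1. $f\colon\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and convex, and has a unique minimizer $x_0$.
2. The law of $\xi$ is $\kappa$-log-concave.

The first condition holds for every closed strongly convex function. It implies that the sublevel sets of $f$ are compact.

### 3.1 Stability of the Hessian

**Theorem 3.1.** *There is an absolute constant $M_0\ge1$ such that the following holds with $M:=M_0\kappa^{3/2}$. Let $u,h\in\mathcal A$ satisfy $\Phi(u)>0$ and $\|h\|_u\le r\|u\|_u$, where $0<r\le1/M$. Then*

$$\mathbb E\big(w^2\,1_{|u|\le|h|}\big)\le Mr\,\|w\|_u^2\qquad\text{for all }w\in\mathcal A.\tag{3.1}$$

Put $v:=u+h$. If exactly one of $u$ and $v$ is positive, then $|u|\le|h|$ and $|v|\le|h|$. Therefore (3.1) gives

$$\big|\,\|w\|_v^2-\|w\|_u^2\,\big|\le Mr\|w\|_u^2,\qquad\big|\Phi(v)-\|v\|_u^2\big|\le Mr^3\,\Phi(u).\tag{3.2}$$

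The first inequality contains (1.1). The second shows that $y\mapsto\frac12\|\ell_y\|_{\ell_x}^2$ is the second-order Taylor polynomial of $\pi$ at an infeasible point $x$.

The hypothesis of the theorem only involves the event $\{u>0\}$. The main task is to control the other side, which may carry far more mass.

*Proof of Theorem 3.1.* Assume first that $\kappa=1$ and $r\le1/2$. Let $Q:=\mathbb P(\,\cdot\mid u>0)$. After rescaling $u$ and $h$ by the same factor, we have $\mathbb E_Qu^2=1$ and $\mathbb E_Qh^2\le r^2$.

The vector $(u,h,w)$ is log-concave. Let $j\le3$ be the dimension of the affine hull of its support. If $j=0$, then $u=1>|h|$ and there is nothing to prove. Otherwise, choose affine coordinates $y\in\mathbb R^j$ on this hull that are isotropic under $Q$. Let $g$ be the density of $y$ under $\mathbb P$, divided by $\mathbb P(u>0)$. Then $g$ is log-concave on $\mathbb R^j$, and $g1_{u>0}$ is an isotropic log-concave density.

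Write $[y]:=\sqrt{1+\|y\|^2}$. An affine function $\phi(y)=\phi_0+\langle\phi_1,y\rangle$ satisfies

$$\mathbb E_Q\phi^2=\phi_0^2+\|\phi_1\|^2,\qquad|\phi(y)|\le(\mathbb E_Q\phi^2)^{1/2}[y].\tag{3.3}$$

In particular, the coefficient vector $(u_0,u_1)$ of $u$ has unit length. By Proposition 2.2, $u$ is positive on the ball of radius $1/9$. Thus $u_0\ge\|u_1\|/9$, which gives $u_0\ge1/10$.

We now bound $g$ at a point $y$ with $u(y)\le0$. Set

$$\lambda:=\frac{u_0}{2(u_0+|u(y)|)}.$$

Then $u(\lambda y)=u_0/2>0$ and $1/\lambda\le2+20|u(y)|$. Log-concavity and Proposition 2.2 yield

$$g(y)\le g(0)\Big(\frac{g(\lambda y)}{g(0)}\Big)^{1/\lambda}\le C_1\Big(\frac{C_1}{c_1}\Big)^{2+20|u(y)|}e^{-c_1\|y\|}.$$

The final bound also holds where $u(y)>0$. So there is an absolute constant $C_2\ge1$ with

$$g(y)\le C_2\exp\big(C_2|u(y)|-c_1\|y\|\big)\qquad\text{for all }y.$$

By (3.3), the set $\{|u|\le|h|\}$ lies in $B:=\{y:|u(y)|\le r[y]\}$. If $r\le c_1/(2C_2)$, then $g(y)\le C_2e^{c_1/2}e^{-c_1\|y\|/2}$ on $B$. Using (3.3) for $w$, we obtain

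$$\mathbb E\big(w^21_{|u|\le|h|}\big)\le\|w\|_u^2\int_B[y]^2g(y)\,\mathrm dy\le C_3\|w\|_u^2\int_B[y]^{-(j+1)}\,\mathrm dy$$

with $C_3$ absolute. The last integral is the surface measure of the image of $B$ under $y\mapsto(1,y)/[y]$. This image lies in the band

$$\{\theta\in S^j:|\langle\theta,(u_0,u_1)\rangle|\le r\},$$

whose measure is at most an absolute constant times $r$. This proves the claim for $\kappa=1$, with $M_0$ large enough.

For general $\kappa$, write the law of $\xi$ as $\varphi\nu$ with $\nu$ log-concave. Under $\nu$, the hypothesis holds with $\sqrt\kappa\,r\le1/M_0$ in place of $r$. Apply the case just proved. Converting both sides back to $\mathbb P$ costs a further factor $\kappa$. □

### 3.2 Sequential Newton Methods

Fix the constants

$$\beta:=10^{-3},\qquad r:=\beta/M,\qquad\sigma:=\beta r^2,\qquad\eta:=r^2/8 .$$

They depend only on $\kappa$, and $\eta$ is an absolute multiple of $\kappa^{-3}$. In both algorithms below, $q_k$ is a model at $u_k\in\mathcal A$, and the **levels** are

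$$\rho_k:=(1-\eta)^k\,q_0(u_0).$$

**Algorithm 1** (Sequential Newton)**.** Set $u_0:=\ell_{x_0}$. For $k\ge0$, let

$$x_{k+1}\in\arg\min\{f(x):q_k(\ell_x)\le\rho_{k+1}\},\qquad u_{k+1}:=\ell_{x_{k+1}} .$$

We will see that the subproblem is strictly feasible. Hence $x_{k+1}$ minimizes $f(x)+\frac{\gamma_{k+1}}2q_k(\ell_x)$ for some multiplier $\gamma_{k+1}>0$. With exact models, this is one full proximal Newton step for $f+\gamma_{k+1}\pi$. For quadratic $f$, it is a ridge regression on the currently violated constraints, with a scalar search for $\gamma_{k+1}$.

**Theorem 3.2.** *Suppose that (P) has a feasible point in $\operatorname{dom}f$, and let $f^\star$ be its optimal value. Suppose that $\pi(x_0)>0$ and that all models are $\sigma$-accurate. Then Algorithm 1 is well defined, and for all $k$,*

$$f(x_k)\le f^\star,\qquad\pi(x_k)\le1.02\,(1-\eta)^k\,\pi(x_0).$$

*Moreover, $f(x_k)\le f(y)$ for every $y$ with $\pi(y)\le0.98\,\pi(x_k)$. The sequence $(x_k)$ is bounded, and its cluster points solve (P).*

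If $\pi(x_0)=0$, then $x_0$ already solves (P). Under assumptions like those of [Lav26], the iterates themselves converge linearly.

**Corollary 3.3.** *In the situation of Theorem 3.2, let $f$ be finite and strongly convex, and let $x^\star$ solve (P). Let $\xi$ be an affine image of a random vector on a convex body $\Xi\subset\mathbb R^n$ with density bounded away from zero. Suppose that $\ell_{\bar x}<0$ on $\Xi$ for some $\bar x$. Then*

$$\|x_k-x^\star\|=\mathcal O\big((1-\eta)^{k/(2n+4)}\big),$$

*where the implied constant depends on the problem.*

These rates count steps, not samples. Empirical models need batches that grow as $V(x_k)$ decreases (Lemma 3.8).

The second algorithm applies the same step to the shifted penalty $\frac12\mathbb E(\ell_x+1/t)_+^2$ and optimizes the shift along with $x$. This makes the level a bound on the violation probability, so the step count no longer involves the scale of the data.

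**Algorithm 2** (Shifted Sequential Newton)**.** Set $u_0:=1$. For $k\ge0$, consider all pairs $(x,t)\in\operatorname{dom}f\times[0,\infty)$ with

$$q_k(1+t\ell_x)\le\rho_{k+1}.$$

Let $(x_{k+1},t_{k+1})$ be such a pair that minimizes $f(x)$ and, subject to that, minimizes $t$. Set $u_{k+1}:=1+t_{k+1}\ell_{x_{k+1}}$.

**Assumption 1.** There is no $x\in\operatorname{dom}f$ with $\ell_x=0$ a.s.

For accurate empirical models, the step has a simple form. Let $\hat p=q_k(1)$ be the fraction of the batch on which $u_k>0$. Let $\hat m(x)$ and $\hat s(x)$ be the mean and standard deviation of $\ell_x$ on that part of the batch. We will see that $\hat p>\rho_{k+1}$. Minimizing $\hat p\,((1+t\hat m)^2+t^2\hat s^2)$ over $t\ge0$ then shows that $x_{k+1}$ solves

$$\min_xf(x)\qquad\text{s.t.}\quad\hat m(x)+\sqrt{\hat p/\rho_{k+1}-1}\;\hat s(x)\le0 .$$

This problem has a single second-order cone constraint.

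**Theorem 3.4.** *Let $\kappa=1$, let Assumption 1 hold, and let $\epsilon,\delta\in(0,1/2]$. Suppose that $V(y)\le\epsilon/4$ for some $y\in\operatorname{dom}f$. Let $K$ be the first index with $\rho_K\le0.98\,\epsilon$.*

1. *If the models are $\sigma$-accurate, then Algorithm 2 is well defined up to step $K$, we have $K=\mathcal O(\log(1/\epsilon))$, and*
$$V(x_K)\le\epsilon,\qquad f(x_K)\le\inf\{f(y):V(y)\le\epsilon/4\}.\tag{3.4}$$
2. *With empirical models from fresh batches of suitable deterministic sizes, (3.4) holds with probability at least $1-\delta$. The total number of samples is $\mathcal O((d+\log^2(1/\delta))/\epsilon)$.*

*All implied constants are absolute.*

#### 3.2.1 Bounding the tracking error

We analyze both algorithms at once.

- For Algorithm 1, a **candidate** is a point $z=x\in\operatorname{dom}f$. Its cost is $f(x)$, and $u^z:=\ell_x$. The initial candidate is $z_0:=x_0$.
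- For Algorithm 2, a candidate is a pair $z=(x,t)\in\operatorname{dom}f\times(0,\infty)$, or the initial pair $z_0:=(x_0,0)$. Its cost is $(f(x),t)$, ordered lexicographically, and $u^z:=1+t\ell_x$.

We write $z'\preceq z$ if $z'$ costs at most as much as $z$, and $z'\prec z$ if it costs less. In both cases $z_0$ is the unique cheapest candidate. Call $z$ **admissible** at step $k$ if $q_k(u^z)\le\rho_{k+1}$. Then $z_{k+1}$ is a cheapest admissible candidate, and $u_k=u^{z_k}$. Finally, define the nested sets

$$S(z):=\{u^{z'}:z'\preceq z\}.$$

**Theorem 3.5.** *Consider Algorithm 1 with $\pi(x_0)>0$, or Algorithm 2 under Assumption 1. Let $K\ge1$, and let $q_0,\dots,q_{K-1}$ be $\sigma$-accurate. Suppose that a candidate $z^*$ satisfies $\Phi(u^{z^*})\le0.99\rho_K$. Then the first $K$ steps are well defined, and*

$$z_0\prec z_1\prec\dots\prec z_K\preceq z^*,\qquad0.99\rho_k\le\Phi(u_k)\le1.01\rho_k\quad(k\le K).$$

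*For Algorithm 2, we also have $\mathbb P(u_k>0)\ge\rho_k/2$ for $k\le K$.*

The proof uses two lemmas.

**Lemma 3.6.** *In the setting of either algorithm:*

1. *Every set $S(z)$ is convex.*
2. *If $z\ne z_0$ and $\lambda\in(0,1]$, then $(1-\lambda)u^z+\lambda u_0=u^{z'}$ for some $z'\prec z$.*
3. *If $q_k$ is positive definite and an admissible candidate exists, then a cheapest one exists.*

*Proof.* For Algorithm 1, the claims follow from convexity of $f$, uniqueness of $x_0$ and compactness of the sublevel sets.

For Algorithm 2, let $(y_1,s_1),(y_2,s_2)\preceq(x,t)$, not both equal to $z_0$, and let $\lambda\in(0,1)$. The corresponding convex combination in $\mathcal A$ is $1+s\ell_y$, where

$$s=\lambda s_1+(1-\lambda)s_2,\qquad y=\big(\lambda s_1y_1+(1-\lambda)s_2y_2\big)/s .$$

We have $f(y)\le f(x)$. If equality holds, then $f(y_i)=f(x)$ whenever $s_i>0$. Hence $s_1,s_2\le t$, and so $s\le t$. This proves the first claim.

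For the second, replace $t$ by $(1-\lambda)t$, or take $z'=z_0$ if $\lambda=1$. For the third, Assumption 1 implies that $q_k(\ell_x)$ is bounded away from zero on each sublevel set of $f$. The admissible values of $t$ are therefore bounded there, and compactness applies. □

**Lemma 3.7.** *Let $\Phi(u)>0$, let $q$ be $\sigma$-accurate at $u$, and let $\|v-u\|_u\le r\|u\|_u$. Then, for all $w\in\mathcal A$,*

$$|q(v)-\Phi(v)|\le3\beta r^2\Phi(u),\qquad|q(v,w)-\langle v,w\rangle_v|\le2\beta r\|u\|_u\|w\|_u .$$

*Proof.* Recall that $Mr=\beta$. By (3.2), the first difference is at most $(\sigma(1+r)^2+\beta r^2)\Phi(u)$.

Let $h=v-u$. The remark after Theorem 3.1, the Cauchy–Schwarz inequality and (3.1) give

$$|\langle v,w\rangle_v-\langle v,w\rangle_u|\le\mathbb E\big(|h||w|1_{|u|\le|h|}\big)\le\beta r\|u\|_u\|w\|_u .$$

Replacing $\langle v,w\rangle_u$ by $q(v,w)$ adds at most $\sigma(1+r)\|u\|_u\|w\|_u$. □

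*Proof of Theorem 3.5.* For $k\ge1$, put $(\bar u,\bar q):=(u_{k-1},q_{k-1})$. For $k=0$, put $(\bar u,\bar q):=(u_0,q_0)$. We prove the following statements by induction on $k\le K$:

- (a) $\Phi(\bar u)>0$ and $\|u_k-\bar u\|_{\bar u}\le r\|\bar u\|_{\bar u}$;
- (b) $\bar q(u_k)=\rho_k$;
- (c) $\bar q(u_k,w-u_k)\ge0$ for all $w\in S(z_k)$;
- (d) $z_k\preceq z^*$.

They hold for $k=0$, because $S(z_0)=\{u_0\}$. Assume that they hold for $k$, and abbreviate $u:=u_k$, $\|\cdot\|:=\|\cdot\|_u$ and $N:=\|u\|$.

By (a) and (3.2), we have $\|w\|_{\bar u}\le1.001\|w\|$ for all $w$, and $0<\|\bar u\|_{\bar u}\le1.003N$. Lemma 3.7 and (b) then give

$$|\rho_k-N^2|\le4\beta r^2N^2.\tag{3.5}$$

This is the asserted bound on $\Phi(u_k)$.

Now let $k<K$ and write $q:=q_k$. From (3.5) and $\eta=r^2/8$,

$$(1-0.13r^2)N^2\le\rho_{k+1}\le(1-0.12r^2)N^2.\tag{3.6}$$

Both $\bar q(u,\cdot)$ and $q(u,\cdot)$ approximate $\langle u,\cdot\rangle_u$, the first by Lemma 3.7 and the second by accuracy. So (c) implies

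$$q(u,w-u)\ge-3\beta rN\|w-u\|\qquad\text{for all }w\in S(z_k).\tag{3.7}$$

*Step 1: No candidate $z\preceq z_k$ is admissible.* Let $w\in S(z_k)$ and $D:=\|w-u\|$. Expanding $q(w)$ around $u$ and using (3.7), we get

$$q(w)\ge(1-\beta r^2)N^2-6\beta rND+\tfrac12D^2\ge(1-\beta r^2-18\beta^2r^2)N^2 .$$

By (3.6), this exceeds $\rho_{k+1}$.

*Step 2: Some candidate $z\preceq z^*$ is strictly admissible.* Put $u^*:=u^{z^*}$, so that $\Phi(u^*)\le0.99N^2$. By (d) and Lemma 3.6, the segment from $u$ to $u^*$ lies in $S(z^*)$.

If $\|u^*-u\|\le rN$, Lemma 3.7 gives $q(u^*)\le(0.99+3\beta r^2)N^2<\rho_{k+1}$. Otherwise, let $v$ be the point of the segment with $\|v-u\|=rN$. Convexity gives $\Phi(v)\le N^2$, so $q(v)\le(1+3\beta r^2)N^2$ by Lemma 3.7. At the midpoint,

$$q\Big(\frac{u+v}2\Big)=\frac{q(u)+q(v)}2-\frac{q(v-u)}4\le(1-0.24r^2)N^2<\rho_{k+1}.$$

Together with Step 1 and Lemma 3.6, this shows that $z_{k+1}$ exists and that $z_k\prec z_{k+1}\preceq z^*$. In particular, (d) holds for $k+1$.

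*Step 3: The new iterate minimizes $q$ on $S(z_{k+1})$.* Suppose that some $z\preceq z_{k+1}$ has $q(u^z)<\rho_{k+1}$. By Step 1, $z\ne z_0$. The second claim of Lemma 3.6, with $\lambda$ small, then gives an admissible candidate cheaper than $z_{k+1}$, which is impossible. Hence $q(u_{k+1})=\rho_{k+1}$, and this is the minimum of $q$ on the convex set $S(z_{k+1})$. Statements (b) and (c) for $k+1$ follow.

*Step 4: The step is short.* Since $u\in S(z_{k+1})$, we may take $w=u$ in (c) for $k+1$. With (3.6), this gives

$$(1-\sigma)\|u-u_{k+1}\|^2\le q(u-u_{k+1})\le q(u)-q(u_{k+1})\le(0.13+\beta)r^2N^2 .$$

This proves (a) for $k+1$ and completes the induction.

For the last assertion, take $w=u_0=1$ in (c). Then $\bar q(u_k,1)\ge\bar q(u_k)=\rho_k$, so $\bar q(1)\ge\rho_k$ by the Cauchy–Schwarz inequality. Finally,

$$\bar q(1)\le(1+\sigma)\|1\|_{\bar u}^2\le2\|1\|_{u_k}^2=2\,\mathbb P(u_k>0).\qquad\square$$

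The objective enters this proof only through the nested convex sets $S(z)$. This is why no condition number appears.

#### 3.2.2 Convergence rates

*Proof of Theorem 3.2.* By compactness of the sublevel sets, (P) has a solution $x^\star$. Since $\Phi(\ell_{x^\star})=0$, Theorem 3.5 applies with $z^*=x^\star$ for every $K$. It gives $f(x_k)\le f^\star$ and

$$\Phi(u_k)\le1.01\rho_k\le1.02(1-\eta)^k\Phi(u_0).$$

If $y\in\operatorname{dom}f$ and $\pi(y)\le0.98\pi(x_k)$, then $\Phi(\ell_y)\le0.99\rho_k$. For $k\ge1$, Theorem 3.5 with $z^*=y$ yields $f(x_k)\le f(y)$, and for $k=0$ this is clear.

All iterates lie in the compact set $\{f\le f^\star\}$. Since $\pi$ is continuous, every cluster point is feasible, and hence optimal. □

*Proof of Corollary 3.3.* Regard $\ell_{x_k}$ as an affine function on $\Xi$, and let $h_k>0$ be its maximum. The iterates are bounded, so $|\ell_{x_k}|\le R$ on $\Xi$ for some fixed $R$. Shrink $\Xi$ toward a maximizer by the factor $h_k/(4R)$. On the resulting set, $\ell_{x_k}\ge h_k/2$. Thus $\pi(x_k)\ge c\,h_k^{n+2}$ for some $c>0$.

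Let $s:=-\max_\Xi\ell_{\bar x}>0$. The point $y_k:=(sx_k+h_k\bar x)/(s+h_k)$ is feasible, and $\|y_k-x_k\|=\mathcal O(h_k)$. If $\mu$ is the modulus of strong convexity, then

$$\frac\mu2\|y_k-x^\star\|^2\le f(y_k)-f^\star\le f(y_k)-f(x_k)=\mathcal O(h_k),$$

because $f$ is Lipschitz on bounded sets. Hence $\|x_k-x^\star\|=\mathcal O(\pi(x_k)^{1/(2n+4)})$, and Theorem 3.2 gives the claim. □

Theorem 3.4 requires two more lemmas.

**Lemma 3.8** (Batch sizes)**.** *Let $\kappa=1$, $p:=\mathbb P(u>0)>0$ and $\delta\in(0,1/2]$. There is an absolute constant $C_4$ such that, for every batch size $n\ge C_4(d+\log^2(1/\delta))/p$, the empirical model at $u$ is $\sigma$-accurate with probability at least $1-\delta$.*

*Proof.* Here $\sigma$ is an absolute constant. Let $N$ be the number of samples with $u>0$. By Chernoff's bound, $|N-np|\le\sigma np/4$ with probability at least $1-\delta/2$.

Condition on which samples these are. They are then i.i.d. with a log-concave law. Put them in isotropic coordinates on the affine hull of that law. Append independent standard Gaussian coordinates to reach dimension $D:=d+1+\lceil C\log^2(1/\delta)\rceil$, where $C$ is a large absolute constant. Call the resulting vectors $Y_i$ and their average $\bar Y$.

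The vector $\sqrt N\,\bar Y$ is isotropic and log-concave. For $C_4$ large enough, Proposition 2.3 therefore shows that, with probability at least $1-\delta/2$,

$$\|\bar Y\|\le\sigma/8,\qquad\Big\|\frac1N\sum_iY_iY_i^\top-I\Big\|\le\sigma/8 .$$

On this event, the average of $w^2$ over the $N$ samples is within a factor $1\pm\sigma/4$ of $\|w\|_u^2/p$, simultaneously for all $w\in\mathcal A$. Multiplying by $N/n$ proves the claim. □

**Lemma 3.9.** *Let $\kappa=1$, and let $\ell\in\mathcal A\setminus\{0\}$ satisfy $p:=\mathbb P(\ell>0)<1$. Then*

$$\inf_{t>0}\Phi(1+t\ell)\le e^2p/2.$$

*Proof.* If $p=0$, then $\ell<0$ a.s., and $\Phi(1+t\ell)\to0$ as $t\to\infty$.

Otherwise, $G(s):=\mathbb P(\ell>s)$ is log-concave and positive near zero. A tangent to $\log G$ at zero gives $G(s)\le pe^{-\theta s}$ for all real $s$. Here $\theta>0$, since $G(s)\to1$ as $s\to-\infty$. For $t=\theta/2$,

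$$\Phi(1+t\ell)=\int_0^\infty2s\,G\Big(\frac{s-1}t\Big)\mathrm ds\le2p\int_0^\infty se^{-2(s-1)}\,\mathrm ds=\frac{e^2}2p.\qquad\square$$

*Proof of Theorem 3.4.* Since $|\rho_0-1|\le\sigma$, we have $1\le K\le\lceil\eta^{-1}\log(1.03/\epsilon)\rceil$ and $\rho_K\ge0.97\epsilon$.

Let $y\in\operatorname{dom}f$ satisfy $V(y)\le\epsilon/4$. As $e^2/8<0.93$, Lemma 3.9 provides $t>0$ with

$$\Phi(1+t\ell_y)\le0.93\epsilon\le0.99\rho_K.$$

Theorem 3.5 with $z^*=(y,t)$ gives $f(x_K)\le f(y)$. It also gives $t_K>0$, so $u_K>1$ whenever $\ell_{x_K}>0$. Hence

$$V(x_K)\le\Phi(u_K)\le1.01\rho_K\le\epsilon.$$

This proves the first part.

For empirical models we have $\rho_0=1$, so $K$ and the levels are deterministic. For $0\le k<K$, choose

$$\delta_k:=\frac\delta{2(K-k)^2},\qquad n_k:=\Big\lceil\frac{2C_4(d+\log^2(1/\delta_k))}{\rho_k}\Big\rceil .$$

If the earlier models are accurate, then $\mathbb P(u_k>0)\ge\rho_k/2$, by Theorem 3.5 for $k\ge1$ and trivially for $k=0$. By Lemma 3.8, $q_k$ then fails to be accurate with conditional probability at most $\delta_k$. These probabilities sum to less than $\delta$.

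Finally, $1/\rho_k=(1-\eta)^{K-k}/\rho_K$, so

$$\sum_{k<K}n_k=\mathcal O\Big(\frac1\epsilon\sum_{j\ge1}(1-\eta)^j\big(d+\log^2(2j^2/\delta)\big)\Big)=\mathcal O\Big(\frac{d+\log^2(1/\delta)}\epsilon\Big).\qquad\square$$

## 4 Lower Bounds

In this section $f(x)=\frac12\|x\|^2$. All laws considered are log-concave, satisfy Assumption 1 and make (P) feasible. We call $x$ an **$\epsilon$-solution** if $V(x)\le\epsilon$ and $f(x)\le f^\star$. This requirement is weaker than (3.4).

**Theorem 4.1** (Steps)**.** *Let $d=1$ and $\sigma,\epsilon\in(0,1/2)$. Consider a deterministic method that learns about $\xi$ only through $\sigma$-accurate models, at affine functions of its choice. If it always returns an $\epsilon$-solution after $K$ queries, then*

$$K\ge\frac{\log(1/(2\epsilon))}{\log(100/\sigma)} .$$

*Proof.* Let $a=-1$, and let $b$ be uniform on $[0,\theta]$ for an unknown $\theta\in[1,2]$. An $\epsilon$-solution satisfies $(1-\epsilon)\theta\le x\le\theta$. We maintain an interval $I$ of values of $\theta$ that are consistent with all answers, starting from $I=[1,2]$.

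A query $u$ defines a set $J=\{b:u>0\}$, which is a half-line, the whole line, or empty. Choose a subinterval $I'\subset I$ of length $\sigma|I|/100$, at distance at least $|I|/4$ from the endpoint of $J$ if there is one. Answer with the exact model for the left endpoint $\theta'$ of $I'$.

For $\theta\in I'$, compare the intervals $J\cap[0,\theta']\subset J\cap[0,\theta]$. Either they coincide, or the larger has length at least $|I|/4$ and exceeds the smaller by at most $\sigma|I|/100$. On any interval, the maximum of the square of an affine function $w$ is at most four times its average. The two integrals of $w^2$ thus differ by at most $0.16\sigma$ times the larger. Also $\theta/\theta'\le1+\sigma/100$. So the answer is $\sigma$-accurate for every $\theta\in I'$, and we replace $I$ by $I'$.

After $K$ queries, $|I|=(\sigma/100)^K$. One output can be correct for all $\theta\in I$ only if $|I|\le2\epsilon$. □

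**Theorem 4.2** (Samples)**.** *Let $d\ge3$ and $0<\epsilon\le10^{-7}$. Suppose that a method uses $n$ i.i.d. samples and, for every law as above, returns an $\epsilon$-solution with probability at least $1/2$. Then $n\ge(d-2)/(2400\epsilon)$.*

*Proof.* Write $x=(x',x_d)$ and $a=(G,-1)$. Under $P_0$, let $G$ be standard Gaussian in $\mathbb R^{d-1}$, and let $b$ be an independent standard exponential variable. Define $L\ge8$ by $e^{-L}=500\epsilon$. For $\|\theta\|\le1$, consider the log-concave law

$$P_\theta:=P_0(\,\cdot\mid b+\langle G,\theta\rangle\le L).$$

The excluded event has probability at most $e^{1/2-L}\le825\epsilon$. Hence $P_\theta\le e^{1650\epsilon}P_0$.

Let $x$ be an $\epsilon$-solution for $P_\theta$. Since $(\theta,L)$ is feasible, $x_d\le\sqrt{L^2+1}\le L+1/16$. Suppose that $\|x'-\theta\|\ge1/4$. Then the event

$$E:=\{\langle G,x'-\theta\rangle\ge1/8\}\cap\{|\langle G,\theta\rangle|\le2\}$$

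has $P_0$-probability at least $0.30-0.05=1/4$. On $E$, the constraint is violated whenever

$$L-1/16<b+\langle G,\theta\rangle\le L.$$

Given $G$, this confines $b$ to a subinterval of $[0,L+2]$ of length $1/16$. Therefore $V(x)\ge e^{-L-2}/64>\epsilon$, which is a contradiction. So every $\epsilon$-solution has $\|x'-\theta\|<1/4$.

By a volume argument, the unit ball contains $2^{d-1}$ points $\theta$ at mutual distance at least $1/2$. The corresponding events $\{\|x'-\theta\|<1/4\}$ for the output are disjoint. Summing the success probabilities and using $P_\theta^{\otimes n}\le e^{1650n\epsilon}P_0^{\otimes n}$ gives $2^{d-2}\le e^{1650n\epsilon}$. The claim follows. □

## 5 Summary and Outlook

We asked what a regular density does for the square-hinge penalty method. It need not give a Hoffman bound. For one log-concave constraint, however, it makes the penalty's Hessian stable with an absolute constant. A single loop of proximal Newton steps then reaches violation probability $\epsilon$ with the optimal orders of steps and samples, under the assumptions of Theorem 3.4.

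Our argument does not cover several random rows. Point masses are log-concave, so that case includes all linear programs, and a row can enter the penalty abruptly. It would be interesting to find the right dependence on the number of rows. Practical step rules, with a much larger $\eta$, also remain open.
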